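# Closed-Form Barrier Functions for Convex Primitives: One Square Root for Two Ellipsoids, No Exact Formula for an Ellipsoid and a Padded Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** Torque-level collision avoidance needs smooth barrier functions that are cheap to evaluate. Wei *et al.* obtain them from a minimal scaling factor, which requires an eigenvalue problem for two ellipsoids and an exponential cone program for an ellipsoid and a log-sum-exp padded polytope. This work studies how far these solves can be replaced by formulas, allowing any barrier with exactly the same safe set. For two ellipsoids in space, we construct an analytic barrier that uses one square root and has no critical point in the safe set. For generic shapes, no $\mathcal C^\infty$ barrier is rational. We then give a one-parameter family of strongly convex quartic obstacles for which no barrier has a gradient that is elementary in the position and the parameter. Finally, for every ellipsoid and every log-sum-exp padding of a bounded polytope, we prove that no finite combination of elementary functions and semialgebraic operations, including eigenvalue and semidefinite solves, decides collision exactly.

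## I. Introduction

### A. Motivation

A high-order control barrier function (HOCBF) [2] is evaluated, with its derivatives, for every pair of bodies in every control cycle. Wei, Khorrambakht, Krishnamurthy, Gonçalves, and Khorrami [1] build such functions from the minimal scaling factor between convex primitives. One advantage of their formulation is that it sometimes has a closed-form solution [1, Remark 1]. For an ellipsoidal link, a planar obstacle gives an explicit expression, and an ellipsoidal obstacle gives a $6\times6$ eigenvalue problem [3]. A polytope, padded by log-sum-exp to make it smooth, is passed to an iterative cone solver.

We ask how far the closed-form cases extend. A formula for the scaling factor itself is more than the controller needs, since any smooth function that defines the same safe set with a nonzero gradient can take its place. A construction may exploit this freedom, and a lower bound must cover all such functions.

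### B. Contributions

Our results, summarized in Table I, are the following.

- For any two ellipsoids in $\mathbb R^3$, we give an exact analytic barrier that uses arithmetic and one square root, without branching. Its gradient is nonzero on the whole safe set. For generic shapes, a rational exact barrier of class $\mathcal C^k$ must have degree greater than $k/8$.
- We show that such formulas do not extend from quadratic to quartic scaling functions. For a ball and an explicit family of quartic obstacles, the gradient of every exact barrier reveals the root of an unsolvable quintic.
- For every ellipsoid and every padded bounded polytope in $\mathbb R^n$, $n\ge2$, we prove that each finite formula built from elementary and semialgebraic operations misclassifies an open set of positions.

**Table I.** Exact barriers for an ellipsoidal robot in $\mathbb R^3$.

| Obstacle | Sufficient | Insufficient |
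|---|---|---|
| Half-space | Arithmetic [1] | |
| Ellipsoid | One square root (Theorem 1) | Arithmetic, for a $\mathcal C^\infty$ barrier and generic shapes (Proposition 1) |
| Convex quartic, variable shape | A semialgebraic operation | Elementary formulas for the gradient (Theorem 2) |
| Padded polytope | An exponential cone solve [1] | Elementary and semialgebraic operations together (Theorem 3) |

Section II reviews earlier work, and Sections III and IV fix the setting. Sections V, VI, and VII treat ellipsoidal, quartic, and padded obstacles. Section VIII concludes.

## II. Related Work

### A. Barrier Functions for Convex Bodies

Scaling factors were used for differentiable collision detection in [4] and as first-order barriers in [5]. Funada *et al.* [6] avoid the inner optimization for ellipsoids by adding a rotating supporting hyperplane to the state. Their function equals the distance when that hyperplane is optimal. Recent work uses iterative distance queries [7] or designs new differentiable distances between polyhedra [8]. We keep the safe set of [1] and study the operations needed to describe it.

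### B. Algebraic Conditions for Ellipsoids

Wang, Wang, and Kim [9] characterize the separation of two ellipsoids through the roots of a quartic, and our construction starts from their theorem. Exact tests without root finding are given in [10], [11], but they return a Boolean answer. For planar ellipses, contact is detected by the discriminant of a cubic [12]. In space the discriminant also vanishes at separated poses.

The closest earlier barrier is that of Verginis and Dimarogonas [13]. It is smooth and in closed form, but it rests on planar projections and so encodes a sufficient condition for separation. An exact barrier can also be obtained by solving the quartic of [9] with the classical formulas, which involve a resolvent cubic. We replace the root of that cubic by a rational function, keep exactness, and exclude critical points.

### C. Impossibility of Closed Forms

Bajaj [14] used Galois theory to show that certain geometric optimization problems are not solvable by radicals. Section VI applies that idea to all defining functions of a safe set at once. The induction along exponential and logarithmic towers in Section VII follows a pattern used for transcendental equations by Rosenlicht [15] and, assuming Schanuel's conjecture, by Chow [16]. Our argument uses Ax's theorem [17] and is unconditional.

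## III. Notations

The robot's position is $o\in\mathbb R^n$, and $\theta$ is its pose. The Euclidean norm is $\|\cdot\|$, and $I$ is the identity matrix. Analytic means real analytic. For a connected analytic manifold $U$, $\mathcal O(U)$ is the integral domain of complex-valued analytic functions on $U$. Transcendence degree over $\mathbb C$ is written $\operatorname{trdeg}$.

## IV. Preliminaries

Let $A=\{\mathcal F_A\le1\}$ be an ellipsoidal robot and $B=\{\mathcal F_B\le1\}$ a convex obstacle. The barrier of [1] is $\alpha^\star-\alpha_0$, where $\alpha_0>1$ and
$$\alpha^\star(\theta)=\min_p\{\mathcal F_A(p,\theta):\mathcal F_B(p)\le1\}.$$
We absorb the margin into the robot by dividing $\mathcal F_A$ by $\alpha_0$. The safe set is then $\mathcal S=\mathcal S_+\cup\mathcal S_0$, where the bodies are disjoint on $\mathcal S_+$ and touch externally on $\mathcal S_0$. When the orientation is fixed, these symbols denote sets of positions.

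**Definition 1 (Exact barriers).** A $\mathcal C^1$ function $h$ on a neighborhood of $\mathcal S$ is an *exact barrier* if $h>0$ on $\mathcal S_+$, and $h=0$ and $\partial h/\partial o\ne0$ on $\mathcal S_0$.

Such a function changes sign across $\mathcal S_0$, so $\mathcal S=\{h\ge0\}$ after its domain is shrunk. The barrier of [1] is an example.

**Definition 2 (Formulas).** A *formula* is a finite sequence of real functions, each of which is an input, a real constant, or the result of an operation on earlier ones. Its value is the last function. An *elementary formula* uses the operations $+,-,\times,\div,\exp,\ln,\sin,\arctan$, and $\operatorname{sign}$, with undefined values set to zero. An *extended formula* may also use any semialgebraic function $\mathbb R^j\to\mathbb R$.

Elementary formulas include radicals, minima, and finite branching. Extended formulas also include roots of polynomials, eigenvalues, and exact optimal values of quadratic, second-order cone, and semidefinite programs of fixed size.

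We use four known results.

**Lemma 1 ([9]).** *For two ellipsoids in $\mathbb R^3$, let $Q_A,Q_B$ be the symmetric $4\times4$ matrices of the quadratic polynomials $\mathcal F_A-1$ and $\mathcal F_B-1$ in homogeneous coordinates. The monic quartic*
$$\chi(\lambda)=\det(\lambda Q_A+Q_B)/\det Q_A$$
*has at least two negative roots. It has two distinct positive roots exactly on $\mathcal S_+$, and a positive double root exactly on $\mathcal S_0$.*

**Lemma 2 ([18]).** *If a branch of an algebraic function of one variable is obtained from that variable and complex constants by arithmetic, exponentials, and logarithms, then its monodromy group is solvable.*

**Lemma 3 ([17, Theorem 3]).** *Let $y_1,\dots,y_k\in\mathcal O(M)$ be linearly independent over $\mathbb Q$ modulo constants, with a Jacobian of generic rank $d$. Then*
$$\operatorname{trdeg}\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+d.$$

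**Lemma 4 (Semialgebraic stratification [19]).** *Let $Z\subset\mathbb R^j$ be an irreducible real algebraic set and $\psi:Z\to\mathbb R$ semialgebraic. There is a polynomial $g$, not identically zero on $Z$, such that $Z\setminus\{g=0\}$ is an analytic submanifold on which $\psi$ is analytic. Moreover, $\sum_i g_i\psi^i=0$ for some polynomials $g_i$ that do not all vanish on $Z$.*

## V. An Exact Barrier for Two Ellipsoids

### A. Construction

Shift the variable of $\chi$ by the mean of its roots, so that it becomes $z^4+\chi_2z^2+\chi_1z+\chi_0$. This requires only arithmetic on the entries of $Q_A$ and $Q_B$. Define
$$\Lambda=\chi_2^2+12\chi_0,\qquad m=\frac{8\chi_0\chi_2-2\chi_2^3-9\chi_1^2}{\Lambda},\qquad \rho=-2\chi_2-m,\tag{1}$$
$$h_0=m\sqrt\rho-2\chi_1,\qquad h=\Lambda^3h_0.\tag{2}$$

The roots of $\chi$ are needed only for the analysis. On $\mathcal S$, order them as $\lambda_1\ge\lambda_2>0>\lambda_3\ge\lambda_4$, and define $a,b,c$ by
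$$2a=\lambda_1+\lambda_2-\lambda_3-\lambda_4,\qquad b+c=\lambda_1-\lambda_2,\qquad b-c=\lambda_3-\lambda_4.$$
Then $a-b=\lambda_2-\lambda_3>\lambda_2$, so $a>b\ge|c|$. As in Euler's solution of the quartic,
$$a^2+b^2+c^2=-2\chi_2,\quad abc=-\chi_1,\quad a^2b^2+b^2c^2+c^2a^2=\chi_2^2-4\chi_0.\tag{3}$$
Put $X=a^2-b^2>0$, $Y=a^2-c^2>0$, and $D=b^2-c^2=Y-X\ge0$.

**Lemma 5.** *On $\mathcal S$, we have $\Lambda>0$ and $\rho>0$. Moreover, $h_0>0$ on $\mathcal S_+$ and $h_0=0$ on $\mathcal S_0$.*

*Proof.* Substituting (3) into (1) gives $\Lambda=XY+D^2>0$ and $m\Lambda=a^2D^2+b^2Y^2+c^2X^2$. It follows that
$$\rho-c^2=\frac{X^2(Y+D)}{\Lambda}>0,\qquad a^2-\rho=\frac{D^2(X+Y)}{\Lambda}\ge0.\tag{4}$$
Thus $t=\sqrt\rho$ lies in $(|c|,a]$. By (3), $h_0=G(t)$, where
$$G(s)=-s^3+(a^2+b^2+c^2)s+2abc.$$
This cubic is concave on $[0,\infty)$, and
$$G(|c|)\ge|c|(a-b)^2\ge0,\qquad G(a)=a(b+c)^2.$$
On $\mathcal S_+$ we have $b+c>0$, so concavity gives $G(t)>0$. On $\mathcal S_0$ we have $b+c=0$. Then $D=0$, $t=a$, and $G(t)=0$. ∎

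The factor $\Lambda^3$ in (2) serves to exclude critical points.

**Lemma 6.** *At every pose in $\mathcal S$, the derivative of $h$ along some translation of the robot is positive.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For any two ellipsoids in $\mathbb R^3$, the function $h$ in (2) is an analytic exact barrier, and $\partial h/\partial o\ne0$ everywhere on $\mathcal S$.*

*Proof.* The function is analytic on the open set $\{\Lambda>0,\ \rho>0\}$, which contains $\mathcal S$ by Lemma 5. The other properties follow from Lemmas 5 and 6. ∎

**Example 1.** For two unit balls whose centers are at distance $r$, we have $\chi=(\lambda+1)^2(\lambda^2-(r^2-2)\lambda+1)$. The discriminant vanishes for every $r$. In contrast, $\Lambda=r^4$ and $h_0=\tfrac12r^4(r^2-4)$.

**Remark 1.** Consider the torque-controlled system of [1], with inertia matrix $M(q)$. The coefficient of the input in $\ddot h$ is $(\partial h/\partial q)M^{-1}$. By Theorem 1, it is nonzero at every safe configuration where the geometric Jacobian has full row rank. This is the guarantee of [1, Proposition 1], now without an eigenvalue problem or implicit differentiation. The formula is meant for motions that start in $\mathcal S$, and we make no claim about its sign in deep penetration.

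### B. Necessity of the Square Root

Let $P_A$ and $P_B$ be the matrices of the quadratic parts of $\mathcal F_A$ and $\mathcal F_B$.

**Proposition 1.** *Fix an orientation at which $P_A^{-1}P_B$ has three distinct eigenvalues. If an exact barrier of class $\mathcal C^k$ is a quotient of polynomials in $o$ of degree at most $d$, wherever the denominator is nonzero, then $k<8d$. In particular, no $\mathcal C^\infty$ exact barrier is rational.*

*Proof.* See Appendix B. ∎

An arithmetic formula that never divides by zero on $\mathcal S$ is rational and $\mathcal C^\infty$ near $\mathcal S$. Hence the square root in (2) cannot be eliminated in favor of such a formula.

## VI. Quartic Scaling Functions

Formula (2) is valid for all shapes with quadratic scaling functions. Convex polynomials of degree three do not exist, so the next case is degree four. Let the robot be the unit ball centered at $o\in\mathbb R^3$, and let $B_s=\{\mathcal F_s\le1\}$, where
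$$\mathcal F_s(p)=1+(\|p\|^2-1)(\|p\|^2-2)+4\|q_s(p)\|^2,$$
$$q_s(p)=\begin{bmatrix}p_1-s(1+p_3)^2\\ p_2-sp_1(1+p_3)\\ p_3-1+sp_1(1+p_2+p_3)\end{bmatrix}.$$

**Lemma 7.** *There is $s_0>0$ such that the following holds for $0<s<s_0$. The quartic $\mathcal F_s$ is a scaling function with $\nabla^2\mathcal F_s\succeq I$, the position $o=0$ lies in $\mathcal S_0$, and every exact barrier $h_s$ satisfies*
$$\frac{\partial h_s/\partial o_2}{\partial h_s/\partial o_1}(0)=\xi,\quad\text{where $\xi$ is the real root of }\ \xi^5+\xi^3+\xi=2s.\tag{5}$$

*Proof.* We have $\nabla^2\mathcal F_0=(4\|p\|^2+2)I+8pp^\top$. The difference $\mathcal F_s-\mathcal F_0$ has degree at most four and coefficients $O(s)$. Its Hessian is therefore $O(s)(1+\|p\|^2)$, which gives the Hessian bound for small $s$.

Put $w=1+\xi^2+\xi^4$, so that $s=\xi w/2$, and let
$$p^\star=(2\xi,\ 2\xi^2,\ 2-w)^\top/w.$$
Substitution gives $\|p^\star\|=1$ and $q_s(p^\star)=0$. Hence $\mathcal F_s(p^\star)=1$ and $\nabla\mathcal F_s(p^\star)=-2p^\star$. In particular, $\mathcal F_s<1$ somewhere. By convexity, $B_s\subset\{p:p^\top p^\star\ge1\}$.

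Thus the ball centered at $0$ touches $B_s$ at $p^\star$, and all positions with $o^\top p^\star\le0$ are safe. The barrier is nonnegative on this half-space and vanishes at $0$. Its nonzero gradient at $0$ is therefore parallel to $p^\star$, which gives (5). ∎

**Theorem 2.** *Let $J\subset(0,s_0)$ be a nonempty open interval. For each $s\in J$, let $h_s$ be any exact barrier for the unit ball and $B_s$. Then the components of $\nabla h_s(o)$ cannot all be given, on the safe sets, by elementary formulas in $(o,s)$.*

*Proof.* Otherwise (5) gives an elementary formula for $\xi(s)$ on $J$. An analytic function on an interval is either identically zero or of constant nonzero sign on a subinterval. Apply this successively to the arguments of $\div$, $\ln$, and $\operatorname{sign}$. On some subinterval, $\xi(s)$ is then obtained by arithmetic and complex exponentials and logarithms. By Lemma 2, its monodromy group is solvable.

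At a critical point of $\xi^5+\xi^3+\xi$, the number $\zeta=\xi^2$ is one of the two nonreal roots of $5\zeta^2+3\zeta+1$. The critical value is $2\xi(\zeta+2)/5$, and its square is $4(44\zeta-17)/625$. These two squares are distinct and nonzero, so the four critical values are distinct. The monodromy group is therefore transitive and generated by transpositions. It equals $S_5$, which is not solvable. ∎

**Remark 2.** The gradient is what an HOCBF constraint needs. Theorem 2 also excludes an elementary formula for $h_s(o)$ whose operations are all smooth at their arguments on the safe sets, because the chain rule would give a formula for the gradient. On the other hand, $\alpha^\star$ is semialgebraic for this family, and collision can be decided by polynomial sign tests, both by the Tarski–Seidenberg theorem [19].

## VII. Padded Polytopes

Let $\{p:a_i^\top p+b_i\le0,\ i=1,\dots,N\}\subset\mathbb R^n$ be a bounded polytope with nonempty interior, where $n\ge2$ and $a_i\ne0$. For $\kappa>0$, its padding in [1] is
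$$B=\{p:\Phi(p)\le1\},\qquad \Phi(p)=\frac1N\sum_{i=1}^Ne^{\kappa(a_i^\top p+b_i)}.\tag{6}$$
Fix the orientation of the robot. A linear change of coordinates preserves the form (6), so we may assume that the robot is a unit ball.

The vectors $a_i$ positively span $\mathbb R^n$. Hence $\Phi$ is coercive with a positive definite Hessian, and $\partial B$ is a compact analytic hypersurface of positive curvature. The contact set $\mathcal S_0$ is its parallel hypersurface
$$o=p+\nu,\qquad p\in\partial B,\qquad \nu=\nabla\Phi(p)/\|\nabla\Phi(p)\|.\tag{7}$$
We regard $p$ and $\nu$ as analytic functions on $\mathcal S_0$. Positive curvature implies the following property:

(P) For $\ell\in\mathbb R^n\setminus\{0\}$, neither $\ell^\top p$ nor $\ell^\top\nu$ is constant on a nonempty open subset of $\mathcal S_0$.

**Definition 3 (Towers).** A *patch* is a connected open set $U\subset\mathbb R^n$ for which $M=U\cap\mathcal S_0$ is nonempty and connected. Given $z_1,\dots,z_k\in\mathcal O(U)$, let
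$$R_j=\mathbb C[o_1,\dots,o_n,z_1,e^{z_1},\dots,z_j,e^{z_j}],$$
and let $\mathcal A_j$ be the ring of functions in $\mathcal O(U)$ that are algebraic over $R_j$. The sequence is a *tower* if, for each $j$, at least one of $z_j$ and $e^{z_j}$ lies in $\mathcal A_{j-1}$.

Every point of $\mathcal S_0$ lies in arbitrarily small patches, and a tower restricts to a tower on a smaller patch.

**Lemma 8.** *For every tower, no nonzero element of $\mathcal A_k$ vanishes identically on $M$.*

*Proof.* Delete every step for which both $z_j$ and $e^{z_j}$ lie in $\mathcal A_{j-1}$. This leaves $\mathcal A_k$ unchanged and makes $\operatorname{trdeg}R_j=n+j$. A bar denotes restriction to $M$, and $K_j$ is the fraction field of $\bar R_j$.

Choose a $\mathbb Z$-basis $\eta_1,\dots,\eta_r$ of the additive group generated by the vectors $\kappa a_i$. On $M$, put
$$y_i=\eta_i^\top p,\qquad E=\mathbb C(e^{y_1},\dots,e^{y_r}).$$
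The equation $\Phi=1$ is a nontrivial Laurent polynomial relation among the $e^{y_i}$, so $\operatorname{trdeg}E\le r-1$. By (7), the components of $\nu$ are algebraic over $E$. Since $p=o-\nu$, the $y_i$ are algebraic over the compositum $EK_0$. The $\eta_i$ span $\mathbb R^n$, so the Jacobian of the $y_i$ on $M$ has rank $n-1$.

We prove by induction the statement

$(H_j)$: the functions $y_1,\dots,y_r,\bar z_1,\dots,\bar z_j$ are linearly independent over $\mathbb Q$ modulo constants.

Property (P) gives $(H_0)$. If $(H_j)$ holds, Lemma 3 yields
$$r+j+n-1\le\operatorname{trdeg}(EK_j)\le\operatorname{trdeg}E+\operatorname{trdeg}K_j\le(r-1)+(n+j).$$
Equality holds throughout, which has two consequences.

(i) We have $\operatorname{trdeg}K_j=\operatorname{trdeg}R_j$, so restriction is injective on $R_j$. A nonzero $g\in\mathcal A_j$ satisfies a polynomial equation over $R_j$ with nonzero constant term. Hence $\bar g\ne0$, and $\bar g$ is algebraic over $K_j$.

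(ii) A function algebraic over both $E$ and $K_j$ is constant. Otherwise the middle inequality would be strict.

Suppose that $(H_{j+1})$ fails. Then some function $z=z_{j+1}+\sum_{i\le j}q_iz_i+C$, with $q_i\in\mathbb Q$ and $C\in\mathbb C$, satisfies $\bar z=\ell^\top p$, where $\ell$ is a rational combination of the $\eta_i$. At least one of $z$ and $e^z$ lies in $\mathcal A_j$. There are three cases.

- Let $\ell=0$. Applying (i) to $z$ or to $e^z-1$ shows that $z$ is constant on $U$. Then both $z_{j+1}$ and $e^{z_{j+1}}$ lie in $\mathcal A_j$, but such steps were deleted.
- Let $\ell\ne0$ and $z\in\mathcal A_j$. Then $\ell^\top\nu=\ell^\top o-\bar z$ is algebraic over both $E$ and $K_j$. It is constant by (ii), contrary to (P).
- Let $\ell\ne0$ and $e^z\in\mathcal A_j$. Then $e^{\ell^\top p}$ is algebraic over both fields. It is constant by (ii), again contrary to (P).

Thus $(H_k)$ holds, and (i) with $j=k$ proves the lemma. ∎

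**Theorem 3.** *Consider any ellipsoid at any fixed orientation and any padded polytope (6). Let $v(o)$ be the value of an extended formula. Every patch contains a patch on which $\operatorname{sign}v$ is constant. Consequently, the sign of $v$ misclassifies a nonempty open set of positions as safe or unsafe, and no exact barrier is given by an extended formula.*

*Proof.* Let $v_1,\dots,v_L=v$ be the formula. We show by induction on $j$ that, on some smaller patch, $v_1,\dots,v_j$ lie in the ring $\mathcal A_k$ of a tower. By Lemma 8, an element of that ring is either identically zero or nowhere zero on a smaller patch.

Inputs and constants lie in $\mathcal A_0$. Let $u$ be an earlier value. For $\exp u$ or $\sin u$, append $z=u$ or $z=iu$ to the tower. For $\arctan u$, append $z=2i\arctan u$, whose exponential is $(1+iu)/(1-iu)$. For $\ln u$, shrink the patch until $\operatorname{sign}u$ is constant. If $u>0$, append $z=\ln u$. Otherwise the value is zero.

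Every remaining operation has the form $v_{j+1}=\psi(\mathbf v)$, with $\psi$ semialgebraic and $\mathbf v=(v_1,\dots,v_j)$. Let $Z$ be the real Zariski closure of $\mathbf v(U)$. It is irreducible because $\mathcal O(U)$ is an integral domain. Take $g$ and the $g_i$ from Lemma 4. The function $g(\mathbf v)\in\mathcal A_k$ is nonzero, so it is nowhere zero on a smaller patch. On that patch $\psi(\mathbf v)$ is analytic. It is also algebraic over $\mathcal A_k$, because the $g_i(\mathbf v)$ are not all zero. This completes the induction.

One more shrinking makes $\operatorname{sign}v_L$ constant. Finally, every patch contains an open set of separated positions and an open set of overlapping positions. ∎

**Remark 3.** Theorem 3 needs no genericity assumption, and the formula may be tailored to the two bodies with arbitrary real constants. It already applies to a disk and a padded square. For the unpadded polytope, $\alpha^\star$ is the value of a quadratic program and is an extended formula. The obstruction is therefore created by the padding, for every $\kappa>0$.

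## VIII. Discussion and Conclusion

The two numerical solves in [1] have different status. The eigenvalue problem for two ellipsoids can be replaced by one square root, with the same safe set and the same relative-degree guarantee. The exponential cone solve for padded polytopes cannot be replaced by any extended formula. Quartic shapes lie in between: algebraic root finding suffices, while elementary formulas valid across shapes do not.

The lower bounds concern exact safe sets in real arithmetic. They do not restrict conservative approximations or iterations stopped at a tolerance. We have not studied the floating-point conditioning of (2) or its behavior under torque limits.

## Appendix

### A. Proof of Lemma 6

*The direction.* The quartic $\chi$ is invariant under affine changes of coordinates. Take $A$ to be a unit ball and $P_B=\operatorname{diag}(\mu_1,\mu_2,\mu_3)$, and let $\delta$ be the center of $B$ relative to that of $A$. A Schur complement gives
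$$\chi(\lambda)=\varphi(\lambda)\prod_i(\lambda+\mu_i),\qquad \varphi(\lambda)=\lambda+1-\sum_i\frac{\lambda\mu_i\delta_i^2}{\lambda+\mu_i}.$$
The numbers $\lambda_1,\lambda_2$ are zeros of $\varphi$, counted with multiplicity. The second divided difference of $\varphi$ at $\lambda,\lambda_1,\lambda_2$ is therefore
$$\frac{\varphi(\lambda)}{(\lambda-\lambda_1)(\lambda-\lambda_2)}=\sum_i\frac{\mu_i^2\delta_i^2}{(\lambda+\mu_i)(\lambda_1+\mu_i)(\lambda_2+\mu_i)}.$$
Hence the translation $\dot\delta_i=\mu_i\delta_i/[2(\lambda_1+\mu_i)(\lambda_2+\mu_i)]$ gives
$$\dot\chi=-\lambda(\lambda-\lambda_3)(\lambda-\lambda_4).$$
This is the velocity of the curve of quartics on which $\sigma=\lambda_1+\lambda_2$ increases at unit rate while $\lambda_1\lambda_2$, $\lambda_3$, and $\lambda_4$ stay fixed. Since $h$ depends only on $\chi$, we may differentiate along that curve.

*Identities.* Put $\tau=-\lambda_3-\lambda_4$, $x=(b+c)^2$, $y=(b-c)^2$, and $W=X+Y$. Then
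$$x<\sigma^2,\quad y<\tau^2,\quad D^2=xy,\quad W=\sigma\tau+2\lambda_1\lambda_2+2\lambda_3\lambda_4,\quad 4\Lambda=W^2+3D^2,$$
$$\dot a=\tfrac12,\quad \dot x=2\sigma,\quad \dot y=0,\quad \dot W=\tau,\quad \dot\Lambda=\tfrac12(W\tau+3\sigma y)>0.$$
Let $\dot G(s)$ be the derivative of $G$ at fixed $s$. Since $bc=(x-y)/4$,
$$\dot G(s)=(a+\sigma)s+a\sigma+bc.$$
This is increasing in $s$ and positive for $s\ge|c|$. Using (4), we also have
$$\dot h_0=\dot G(t)+G'(t)\frac{\dot\rho}{2t},\qquad G'(t)=\frac{W(9D^2-W^2)}{4\Lambda}.\tag{8}$$

*Case 1: $3D\le W$.* This case includes $\mathcal S_0$. The ratio $\omega=xy/W^2$ satisfies $\dot\omega=2y(\sigma W-x\tau)/W^3\ge0$. Therefore $a^2-\rho=4W\omega/(1+3\omega)$ is nondecreasing, and $\dot\rho\le a$. Since $t\le a$,
$$0\ge G'(t)=a^2+\tfrac12(x+y)-3t^2\ge\tfrac12(x+y)-2t^2.$$
Equation (8) now gives
$$\dot h_0\ge(a+\sigma)t+a\sigma+\frac{x-y}4+\frac{a(x+y)}{4t}-at\ge\sigma(a+t)+\frac x2>0.$$
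As $h_0\ge0$ and $\dot\Lambda>0$, we obtain $\dot h>0$.

*Case 2: $3D>W$.* Here $g=b+c>0$, $h_0>0$, $G'(t)>0$, and $\dot b=\dot c=\sigma/(2g)$. Since $g\tau\ge D$ and $g\sigma y\ge D^2$,
$$g\frac{\dot\Lambda}{\Lambda}\ge\frac{2WD+6D^2}{W^2+3D^2}>1.$$
Thus $\beta=2/g+\dot\Lambda/\Lambda$ is less than $3\dot\Lambda/\Lambda$, and it suffices to prove $\dot h_0\ge-\beta h_0$.

We have
$$\dot a-\dot b=-\lambda_2/g\ge-(a-b)/g.\tag{9}$$
As $a+b$ increases, this gives $\dot X\ge-X/g$. The quantity $Y+D=(W+3D)/2$ also increases. By (4), $e=\rho-c^2$ therefore satisfies $\dot e\ge-\beta e$. Put $\gamma=|c|$ and write (8) as
$$\dot h_0=T_1+T_2,\qquad T_1=\dot G(t)+G'(t)\frac{c\dot c}{t},\qquad T_2=G'(t)\frac{\dot e}{2t}.$$
From $e\le2t(t-\gamma)$ and the concavity of $G$,
$$T_2\ge-\beta G'(t)(t-\gamma)\ge-\beta\,(h_0-G(\gamma)).$$
It remains to show that $T_1\ge-\beta G(\gamma)$. If $c\ge0$, then $T_1>0$ and we are done.

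Let $c<0$. Then $G(\gamma)=\gamma(a-b)^2$ locally along the curve. Differentiating this identity and using (9) gives
$$\dot G(\gamma)-G'(\gamma)\dot c\ge-\dot c\,(a-b)^2-\frac2gG(\gamma).$$
Since $\dot G(t)\ge\dot G(\gamma)$ and $G'(t)\le G'(\gamma)=Y+D$, it follows that
$$T_1\ge-\frac2gG(\gamma)+\dot c\left[(Y+D)\frac{t-\gamma}{t}-(a-b)^2\right].$$
The inequality $3D>W$ implies $(Y+D)^2\ge2\Lambda$, and we have $X\ge(a-b)t$. Hence
$$(Y+D)\frac{t-\gamma}{t}\ge\frac{(Y+D)e}{2t^2}=\frac{(Y+D)^2X^2}{2\Lambda t^2}\ge(a-b)^2.$$
The bracket is nonnegative, so $T_1\ge-\beta G(\gamma)$. ∎

### B. Proof of Proposition 1

In suitable affine coordinates, $A$ is the unit ball centered at $o$ and $B=\{\sum_jp_j^2/e_j\le1\}$, with $e_1>e_2>e_3>0$. Consider the surface and the map
$$V=\Big\{(\nu,s)\in\mathbb C^4:\sum_j\nu_j^2=1,\ \sum_je_j\nu_j^2=s^2\Big\},\qquad \pi_j(\nu,s)=\nu_j\Big(1+\frac{e_j}s\Big).$$
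The two homogenized equations have independent gradients at all their common projective zeros, because the $e_j$ are distinct and nonzero. They define a smooth complete intersection, so $V$ is smooth and irreducible of degree four. The real points of $V$ with $s>0$ are Zariski dense in $V$, and $\pi$ maps them onto $\mathcal S_0$.

Write $h=N_1/N_2$ with coprime polynomials of degree at most $d$. By continuity, $N_1=hN_2$ on the domain of $h$. Thus $N_1$ vanishes on $\mathcal S_0$, and $N_1\circ\pi=0$ on $V\cap\{s\ne0\}$. Coprime polynomials in three variables cannot both vanish on a surface, so $N_2\circ\pi$ is not identically zero on $V$.

For large real $\nu_3$, choose real $\nu_1$ and $w$ with
$$(e_1-e_2)\nu_1^2-(e_2-e_3)\nu_3^2=e_2^2-e_2,\qquad w^2=\nu_1^2+\nu_3^2-1.$$
Then $v_0=(\nu_1,iw,\nu_3,-e_2)$ lies in $V$. Its image
$$o_0=\big(\nu_1(1-e_1/e_2),\ 0,\ \nu_3(1-e_3/e_2)\big)$$
is real and far from $B$, so $h(o_0)>0$.

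Let $T$ be the Taylor polynomial of $h$ of order $k$ at $o_0$. The polynomial $N_1-N_2T=N_2(h-T)$ vanishes to order at least $k+1$ there. Since $N_1\circ\pi=0$ and $T(o_0)\ne0$, the function $s^d\,(N_2\circ\pi)$ vanishes on $V$ to order at least $k+1$ at $v_0$.

This function is a polynomial of degree at most $2d$ in $(\nu,s)$. By Bézout's theorem, it cuts out on $V$ a curve of degree at most $8d$, counted with multiplicity. The multiplicity of that curve at $v_0$ is at least $k+1$ and at most its degree. Hence $k+1\le8d$. ∎
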